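# Enforcing delayed strong detectability with memory: undecidability and a data-rate theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is delayed strongly detectable if, after a bounded transient, each of its states can be identified within a bounded number of further observations. For finite-state automata, Zhang and Giua verified this property in polynomial time, bounded the delay quadratically, and enforced the property by permanently disabling transitions. We study supervisors whose decisions may depend on the whole run and which must keep the system live. When the delay is not prescribed, it is undecidable whether such a supervisor can enforce the property, and the required delay has no computable bound. This holds for strongly connected deterministic automata with two labels, two controllable events and no unobservable events.

The underlying problem concerns a sensor that sees the run and appends one of $q$ symbols to every transition. Let $\rho$ be the joint spectral radius of the label matrices of an accessible $n$-state automaton with a cycle. A sensor enforcing the property exists if $q>\rho$ and does not exist if $q<\rho$. At $q=\rho$, existence is undecidable for every fixed $q\ge2$. Nevertheless, a sensor that runs in polynomial time per step and uses at most one symbol more than the optimum achieves delay $O(n^2\log n)$. Finally, for automata without unobservable events, supervisor existence becomes decidable if the transient and delay are prescribed, or if the supervisor sees only labels.

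## 1 Introduction

*Detectability* asks whether the state of a system can be recovered from its outputs. For discrete-event systems modeled by finite-state automata (FSAs), it was introduced by Shu, Lin and Ying [1]. Shu and Lin [2] allowed the estimator to use later outputs: a system is $(k,K)$-detectable if every state from time $k$ on is identified after $K$ further observations. We call a system *delayed strongly detectable* if this holds for some $k$ and $K$.

Verification of this property is well understood. Zhang and Giua [3] (see also [4]) decide it in polynomial time for all FSAs, and show that for $n$ states no delay beyond $n^2$ is useful.

Synthesis has been treated in two ways. In [3], a set of controllable transitions is disabled permanently. Liveness is not required, so solvability is decided by disabling all of them. In the supervisory control framework [5–7], decisions depend on the observed labels and the algorithms are exponential. The algorithm for delayed detectability in [7] takes $k$ and $K$ as input.

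Both approaches are special cases of a supervisor that disables transitions according to the run so far. For a deterministic FSA this is the original Ramadge–Wonham supervisor with full event observation [8]. It models a controller located at the plant and a remote estimator that receives only labels.

Such a supervisor can succeed where both special cases fail. Consider the FSA with initial state $s_0$ and transitions

$$
s_0\xrightarrow{\,t_i(a)\,}s_i\xrightarrow{\,c_0(0),\ c_1(1)\,}s_4\xrightarrow{\,c_0(0),\ c_1(1)\,}s_0,\qquad i=1,2,3.
$$

Labels are in parentheses, and only $c_0,c_1$ are controllable. Suppose that decisions are permanent or depend only on labels, and that no deadlock is created. In every round, two of $s_1,s_2,s_3$ then share an enabled label. The corresponding runs merge at $s_4$, and no delay separates them. A supervisor that remembers $i$ can instead spell $i$ in binary with its next two decisions, which makes the system $(0,2)$-detectable.

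We ask whether the existence of such a supervisor can be decided, and how much information it must convey. The paper makes three contributions.

1. **Undecidability** (Section 4). It is undecidable whether a live supervisor that sees the run can enforce delayed strong detectability, and no computable function of $n$ bounds the required delay. The same holds if we cannot control the plant at all and may only attach a sensor sending one bit per transition.
2. **A data-rate theorem** (Section 3). For an accessible FSA with a cycle, the least number $q^*$ of sensor symbols satisfies $\lceil\rho\rceil\le q^*\le\lfloor\rho\rfloor+1$, where $\rho$ is the joint spectral radius of the label matrices. Although $q^*$ is uncomputable, a polynomial-time sensor attains polynomial delay with at most $q^*+1$ symbols.
3. **Decidable cases** (Section 5). For FSAs without unobservable events, the supervisor problem is decidable if $k$ and $K$ are given. It is also decidable, with $k$ and $K$ unspecified, if the supervisor sees only labels.

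Several ingredients have precedents. The growth of the number of state sequences consistent with an observation was related to the joint spectral radius by Crespi, Cybenko and Jiang [9]. Jungers and Blondel [10] proved NP-completeness for the design of fixed colorings that make a graph observable. Berger and Jungers [11] gave a data-rate theorem for switched linear systems. Merhav [12] proved a joint-spectral-radius Kraft inequality for finite-state encoders with side information, which is close to our Corollary 1. Our Theorem 1 is a finer inequality that retains the delay. It adapts the idea of extracting an approximate eigenvector from an encoder [13], and inequalities of its form occur in the approximation scheme of Gaubert and Stott [14]. Our sensors use enumerative coding [15].

The reduction borrows two devices from probabilistic automata: representing words by stochastic matrices, and squaring a difference by a product construction [16]. Blondel and Canterini [17] applied the infinite Post correspondence problem to such automata. Our result does not come from the known undecidability of $\rho\le q$ [18]. All our instances, positive and negative, have $\rho=q$ and bounded normalized matrix products. They differ only in whether the delay can be bounded.

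Section 2 fixes notation. Section 6 concludes and is followed by a consequence for symbolic dynamics.

## 2 Preliminaries

As in [3], we write an FSA as $\mathcal S=(X,T,X_0,\to,\Sigma,\ell)$, with states $X$, events $T$, initial states $X_0$, transitions $\to\ \subseteq X\times T\times X$, and labeling $\ell:T\to\Sigma\cup\{\epsilon\}$. Put $n=|X|$. Events labeled $\epsilon$ are *unobservable*. Each event, and hence each transition, is controllable or uncontrollable. The FSA is *deterministic* if it has one initial state and each state has at most one outgoing transition per event. It is *accessible* if all its states are reachable.

A *path* of length $N$ is a sequence $x_0\xrightarrow{t_1}x_1\cdots\xrightarrow{t_N}x_N$. It is a *run* if $x_0\in X_0$, and $x_i$ is its state at time $i$. We write $[i,j]$ for $\{i,\dots,j\}$ and $\xi[K]$ for the prefix of length $K$ of a word $\xi$.

A *decision* is a set of transitions containing all uncontrollable ones. A *supervisor* assigns a decision to each run. Its *closed loop* consists of the runs in which every transition belongs to the decision made just before it. The output of such a run is its label sequence. The supervisor is *live* if every closed-loop run has a proper extension in the closed loop. It is *label-based* if its decision depends only on the label sequence. We consider supervisors only for FSAs without unobservable events. This strengthens the undecidability result and restricts the results of Section 5.

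A *$q$-ary sensor* is a map $f$ from runs of positive length to $[0,q-1]$. It leaves all runs possible. The output at step $i$ is $(\ell(t_i),f(r_i))$, where $r_i$ is the run up to that step. Every transition now has an output, so $\epsilon$ behaves like an ordinary label. For sensors we therefore allow unobservable events and count $\epsilon$ as a letter of $\Sigma$.

In both settings each step has exactly one output letter, and the definitions of [2,3] take the following form.

**Definition 1.** A closed loop, or an FSA with a sensor, is *$(k,K)$-detectable* if any two of its runs with the same length $N$ and the same output are in the same state at every time $i\in[k,N-K]$. It is *delayed strongly detectable* if this holds for some $k,K\in\mathbb N$. We call $K$ the *delay*.

**Remark 1.** This is the $*$-version in [3]. The $\omega$-version imposes the condition only when the output is a prefix of the output of an infinite run. The two agree for live closed loops. For sensors, deleting the last $n$ transitions of a run leaves a prefix of an infinite run, because the deleted part contains a cycle. Thus the $\omega$-version with delay $K$ implies the $*$-version with delay $K+n$. The following problems are therefore the same for both versions.

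**Problem 1.** Given $\mathcal S$, is there a live supervisor whose closed loop is delayed strongly detectable?

**Problem 2.** Given $\mathcal S$ and $q$, is there a $q$-ary sensor that makes $\mathcal S$ delayed strongly detectable?

We write $q^*$ for the least $q$ for which Problem 2 has a positive answer.

## 3 A data-rate theorem

In this section $\mathcal S$ is accessible and has a cycle. Unreachable states can be deleted, and an acyclic FSA has $q^*=1$.

For $a\in\Sigma$, let $A_a(x,y)=1$ if some transition from $x$ to $y$ has label $a$, and let it be $0$ otherwise. For a word $w$, the product $A_w=A_{w_1}\cdots A_{w_{|w|}}$ counts state sequences with label $w$. Put

$$
G(L)=\max_{|w|=L}\sum_{x,y}A_w(x,y),\qquad \rho=\lim_{L\to\infty}G(L)^{1/L}.
$$

Then $\rho$ is the joint spectral radius of the matrices $A_a$, and $1\le\rho\le n$.

### 3.1 A necessary condition

Let $X_\infty$ be the set of states at which arbitrarily long runs end. It is closed under transitions and contains the last state of every path of length at least $n$.

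**Definition 2.** A *$(q,K)$-weight* is a map $u:X_\infty\times\Sigma^\omega\to[0,q^K]$ such that, for all $x\in X_\infty$, $\xi\in\Sigma^\omega$ and $a\in\Sigma$:

- **(W1)** $u(x,\xi)$ depends only on $x$ and $\xi[K]$;
- **(W2)** $u(x,\xi)\ge1$ if some path from $x$ has label $\xi[K]$;
- **(W3)** $\sum_yA_a(x,y)\,u(y,\xi)\le q\,u(x,a\xi)$.

Iterating (W3) gives, for every word $w$,

$$
\sum_yA_w(x,y)\,u(y,\xi)\le q^{|w|}u(x,w\xi). \tag{1}
$$

**Theorem 1.** If a $q$-ary sensor makes $\mathcal S$ $(k,K)$-detectable, then $\mathcal S$ has a $(q,K)$-weight.

*Proof.* Let $f$ be the sensor. For a run $r$ and $w\in\Sigma^K$, let $C(r,w)\subseteq[0,q-1]^K$ be the set of words emitted by $f$ along the continuations of $r$ with label $w$. Define

$$
u(x,\xi)=\min\{\,|C(r,\xi[K])| : r\text{ is a run of length at least }k\text{ ending in }x\,\}.
$$

Conditions (W1) and (W2) are immediate.

For (W3), take a run $r$ attaining the minimum for $(x,a\xi)$. For each $y$ with $A_a(x,y)=1$, extend $r$ to a run $r_y$ by a transition to $y$ with label $a$. Let $D_y$ be the set of words of length $K+1$ consisting of $f(r_y)$ followed by an element of $C(r_y,\xi[K])$.

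The sets $D_y$ are pairwise disjoint. Otherwise two runs of length $|r|+1+K$ would have the same output and different states at time $|r|+1$. Moreover, the first $K$ symbols of any word in any $D_y$ form an element of $C(r,(a\xi)[K])$. Hence

$$
\sum_yA_a(x,y)\,u(y,\xi)\le\sum_y|D_y|\le q\,|C(r,(a\xi)[K])|=q\,u(x,a\xi).\qquad\square
$$

**Corollary 1.** If a $q$-ary sensor makes $\mathcal S$ delayed strongly detectable, then $G(L)=O(q^L)$. In particular, $q\ge\rho$.

*Proof.* Take a $(q,K)$-weight. We count state sequences with label $w'ww''$, where $|w'|=n$ and $|w''|=K$. There are at most $n^{n+1}$ choices for the part labeled $w'$, and it ends in $X_\infty$. The part labeled $w$ must end in a state from which $w''$ can be read. By (W2) and (1), with $\xi[K]=w''$, there are at most $q^{|w|+K}$ choices for it. There are at most $n^K$ choices for the last part. $\square$

### 3.2 A polynomial-time sensor

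We first bound the growth of $G$ uniformly in the automaton.

**Lemma 1.** For $L\ge n$, we have $G(L)\le(L+2)^{3n}\rho^L$.

*Proof.* Let $x,y$ lie in the same strongly connected component $C$. Choose a word $z$, with $|z|<|C|$, that labels a path from $y$ to $x$. For every word $v$ and every $j$, we have $A_v(x,y)^j\le A_{(vz)^j}(x,x)$. Taking $j$-th roots and letting $j\to\infty$ gives $A_v(x,y)\le\rho^{|v|+|C|}$.

Fix $w\in\Sigma^L$. For a state sequence with label $w$, record the first and last time at which each state is visited, if it is visited. There are at most $((L+1)^2+1)^n\le(L+2)^{2n}$ records. A record determines the time interval spent in each component and the states at the ends of that interval. By the preceding bound, at most $\rho^{L+n}$ sequences share a record. Finally, $\rho^n\le(L+2)^n$. $\square$

**Theorem 2.** Let $d$ be a positive integer. There is a sensor with at most $\lceil\rho+1/d\rceil$ symbols that makes $\mathcal S$ $(0,K)$-detectable with $K=O(dn^2\log(2dn))$. Given only $\mathcal S$ and $d$, the sensor and its estimator can be run with memory and time per step polynomial in $d$ and the size of $\mathcal S$.

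*Proof.* Let $L$ be the least positive integer with $L\ge3dn^2\log_2(L+2)$. Then $n\le L=O(dn^2\log(2dn))$. By Lemma 1,

$$
G(L)^{1/L}\le\rho\,2^{1/(dn)}\le\rho\Bigl(1+\frac1{dn}\Bigr)\le\rho+\frac1d. \tag{2}
$$

Order the states, and cut the run into blocks of $L$ transitions. During the first block the sensor emits zeros. When a block with label $w$ is complete, it acts as follows.

1. Consider the state sequences with label $w$ that start in the first state of the block. For the first block, allow every starting state in $X_0$.
2. Compute their number $M$ and the lexicographic rank $R\in[0,M-1]$ of the actual sequence.
3. Find the least positive integer $\beta$ with $\beta^L\ge M$.
4. During the next block, emit the $L$ digits of $R$ in base $\beta$ (all zeros if $\beta=1$).

Since $M\le G(L)$, inequality (2) gives $\beta\le\lceil\rho+1/d\rceil$.

The estimator knows $w$. By induction it also knows the first state of every block after the first. It can therefore compute $M$ and $\beta$, read $R$, and recover each block at the end of the next one. This gives $(0,2L)$-detectability.

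The number of completions from state $y$ at position $i$ of a block is the $y$-th row sum of $A_{w_{i+1}\cdots w_L}$. These integers have $O(L\log(2n))$ bits and are obtained by $L$ matrix–vector products. The rank is the sum, over all positions, of the numbers of completions from admissible states smaller than the actual one. The same numbers recover the sequence from its rank, one state at a time. All these computations take polynomial time. $\square$

**Corollary 2.** We have $\lceil\rho\rceil\le q^*\le\lfloor\rho\rfloor+1$. For $d=1$, the sensor of Theorem 2 uses at most $q^*+1$ symbols and has delay $O(n^2\log(2n))$.

*Proof.* The lower bound is Corollary 1. For the upper bound, choose $d$ with $\rho+1/d\le\lfloor\rho\rfloor+1$. The last claim follows from $\lceil\rho+1\rceil\le q^*+1$. $\square$

**Example 1.** Take $2^m$ cycles of length $m\ge2$ that meet only in the initial state, and give all transitions the same label. Delay zero requires $2^m$ symbols. With delay $m-1$, two symbols suffice, since the sensor can spell the index of the current cycle. Here $q^*=\rho=2$.

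Corollary 2 answers Problem 2 in terms of $\rho$ unless $q=\rho$. We now turn to that case.

## 4 Undecidability of synthesis

An instance of the *infinite Post correspondence problem* is a pair of morphisms $g,h$ from $\Gamma^*$ to the words over a finite alphabet, with $\Gamma$ finite and all images of letters nonempty. A *solution* is an infinite word $\xi\in\Gamma^\omega$ with $g(\xi)=h(\xi)$. Existence of a solution is undecidable [19], and in fact $\Pi^0_1$-complete [20].

We make two normalizations, neither of which affects solvability. First, by applying an injective fixed-length code, we assume that every $g(e)$ and $h(e)$ is a binary word containing a $1$. Second, by adding copies of a letter, we assume that $|\Gamma|=2^m-1$, where

$$
m\ge2|g(e)|+2|h(e)|\quad\text{for all }e\in\Gamma.
$$

Fix $q\ge2$. We build an FSA that creates uncertainty at exactly the rate of a $q$-ary sensor, except at a special letter $\#$. Averaged over all the steps since the previous $\#$, there is never an excess. A sensor with bounded delay can average only over a bounded window, and this will suffice exactly when the instance has no solution.

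### 4.1 The construction

For $z\in\{0,1\}^*$ and $s\in\{0,1\}$, put

$$
p_s(z)=\sum_{i=1}^{|z|}z_iq^{-i}+s\,q^{-|z|}.
$$

Let $I(z)$ be the real interval from $p_0(z)$ to $p_1(z)$. Two such intervals are nested if one word is a prefix of the other. Otherwise their interiors are disjoint.

Let $B(z)$ be the stochastic matrix indexed by $\{0,1\}$ with $B(z)(s,1)=p_s(z)$. Since $p_s(zz')=p_0(z)+q^{-|z|}p_s(z')$, we have

$$
B(z')B(z)=B(zz'). \tag{3}
$$

Let $Y=\{0,1\}^4$, $o=0000$ and $\Delta=\Gamma\cup\{\#\}$. Define nonnegative matrices indexed by $Y$ by

$$
P_e=B(g(e))\otimes B(h(e))\otimes B(g(e))\otimes B(h(e))\qquad(e\in\Gamma),
$$

$$
P_\#(y,o)=1-\frac{(y_1-y_2)(y_3-y_4)}q,\qquad P_\#(y,y')=0\quad(y'\ne o).
$$

For $z\in\Delta^*$, let $P_z$ be the corresponding product. For $e\in\Gamma$, the matrix $P_e$ is stochastic. Because $g(e)$ and $h(e)$ contain a $1$,

$$
P_e(o,y)>0\quad\text{for all }e\in\Gamma,\ y\in Y. \tag{4}
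$$

For $v\in\Gamma^*$, let $g_v$ and $h_v$ be the images under $g$ and $h$ of the *reversal* of $v$. Call $v$ *consistent* if one of $g_v,h_v$ is a prefix of the other.

**Lemma 2.** Let $v\in\Gamma^*$.

- **(a)** $P_{v\#}(o,o)\le1$.
- **(b)** If $v$ is not consistent, then $P_{v\#}(y,o)\le1$ for all $y$.
- **(c)** If $v$ is consistent, then $P_{v\#}(1001,o)>1$, and $P_{v\#}(y,o)\ge1-q^{-|v|}$ for all $y$.

*Proof.* By (3), row $y$ of $P_v$ is the distribution of four independent bits with means $p_{y_1}(g_v)$, $p_{y_2}(h_v)$, $p_{y_3}(g_v)$ and $p_{y_4}(h_v)$. Therefore

$$
P_{v\#}(y,o)=1-\frac1q\bigl(p_{y_1}(g_v)-p_{y_2}(h_v)\bigr)\bigl(p_{y_3}(g_v)-p_{y_4}(h_v)\bigr). \tag{5}
$$

For $y=o$ the product is a square, which proves (a).

If $v$ is not consistent, one of $I(g_v),I(h_v)$ lies weakly to the left of the other. Both factors are then nonnegative or both are nonpositive, which proves (b).

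If $v$ is consistent, the intervals are nested and have positive length. Thus $p_1(g_v)>p_0(h_v)$ and $p_0(g_v)<p_1(h_v)$, so the product is negative for $y=1001$. For every $y$, the absolute value of each factor is at most the length of the longer interval, which is at most $q^{-|v|}$. This proves (c). $\square$

Now let $\Sigma=\{a,b\}$ and identify $\Delta$ with $\Sigma^m$. By the choice of $m$, the matrices $q^mP_e$, $e\in\Delta$, have integer entries. Define an FSA $\mathcal S_{g,h}$ as follows.

1. Start with the states $Y$, and let $o$ be the initial state.
2. For all $y,y'\in Y$ and $e\in\Delta$, add $q^mP_e(y,y')$ paths of length $m$ from $y$ to $y'$. Each has label $e$ and its own new interior states.
3. Give every transition its own event.

This FSA is deterministic. It is strongly connected by (4) and because $P_\#(y,o)>0$. Every path from $Y$ with label $z\in\Delta^*$ ends in $Y$, and

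$$
A_z(y,y')=q^{m|z|}P_z(y,y'), \tag{6}
$$

where $|z|$ is the length over $\Delta$.

Split $z$ after each $\#$. By (5) and Lemma 2(a), every row sum of $P_z$ is at most $1+1/q$. For $z\in\Gamma^*$ the row sums equal $1$. Every path reaches $Y$ within $m$ steps, so $G(L)=\Theta(q^L)$ and $\rho=q$, whether or not the instance has a solution.

### 4.2 Synthesizing sensors

**Proposition 1.** If $(g,h)$ has no solution, then some $q$-ary sensor makes $\mathcal S_{g,h}$ $(0,K)$-detectable for some $K$. Its output depends only on a bounded number of the latest transitions.

*Proof.* The reversals of consistent words form a prefix-closed subset of $\Gamma^*$. An infinite branch of this tree would be a solution. By König's lemma, there is $L\ge1$ such that no word in $\Gamma^L$ is consistent.

Read the label of an infinite run as a word over $\Delta$, and cut it into *phrases*. Each occurrence of $\#$ forms a phrase together with the longest word $v\in\Gamma^*$, $|v|\le L$, immediately before it. Every remaining letter is a phrase by itself.

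Suppose that a phrase $z$ begins when the run is in state $y$. We claim that row $y$ of $P_z$ has sum at most $1$.

- If $z\in\Gamma$, then $P_z$ is stochastic.
- If $z=v\#$ with $|v|=L$, apply Lemma 2(b).
- If $z=v\#$ with $|v|<L$, then the phrase begins the run or follows a $\#$. Thus $y=o$, and Lemma 2(a) applies.

By (6), there are at most $q^{m|z|}$ paths from $y$ with label $z$. For each such pair $(y,z)$, fix an injection from these paths into $[0,q-1]^{m|z|}$. Concatenating the resulting words assigns a digit $\theta_i$ to the $i$-th transition of the run.

The phrase containing the $j$-th letter over $\Delta$ lies within the letters $j-L,\dots,j+L$ and is determined by them. Letter boundaries are the visits to $Y$. Hence, with $H=m(L+1)$, the digit $\theta_i$ is determined by the transitions with indices strictly between $i-H$ and $i+H$.

Let the sensor emit $0$ at steps $i\le H$ and $\theta_{i-H}$ at steps $i>H$. This depends only on the last $2H$ transitions, or on the whole run if it is shorter.

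Consider two runs of length $N$ with the same output, extended arbitrarily to infinite runs, and let $1\le i\le N-2H$. Their phrases agree up to and including the one that contains transition $i$. These phrases end before time $i+H$, so all their digits have been emitted by time $N$. Both runs start at $o$. By injectivity and induction on the phrases, they agree up to time $i$. Thus $K=2H$ works. $\square$

**Proposition 2.** If $(g,h)$ has a solution, then $\mathcal S_{g,h}$ has no $(q,K)$-weight for any $K$.

*Proof.* Suppose that $u$ is a $(q,K)$-weight. All states belong to $X_\infty$. For $\xi\in\Delta^\omega=\Sigma^\omega$, let $U(\xi)$ be the column vector $(u(y,\xi))_{y\in Y}$. No matrix $P_e$ has a zero row, so every word can be read from every $y\in Y$. Thus $U(\xi)$ is positive by (W2). By (1) and (6),

$$
P_zU(\xi)\le U(z\xi)\qquad(z\in\Delta^*) \tag{7}
$$

holds entrywise.

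Let $e_1e_2\cdots$ be a solution. All words $v_j=e_j\cdots e_1$ are consistent. Put $v=v_K$. By (W1), the vector $V=U(v\xi)$ does not depend on $\xi$. Set

$$
\eta=e_1\,v\,e_1^\omega,\qquad\lambda=U(\eta)_o>0.
$$

For every $z\in\Gamma^*$ and $y\in Y$, inequality (7) gives

$$
V_y=U(vz\#\eta)_y\ge\lambda\,P_{vz\#}(y,o). \tag{8}
$$

We use (8) twice. Taking $z$ empty and applying Lemma 2(c) gives $V_{1001}>\lambda$. Taking $z=v_j$, and using Lemma 2(c) and the stochasticity of $P_v$, gives

$$
V_y\ge\lambda\sum_{y'}P_v(y,y')P_{v_j\#}(y',o)\ge\lambda(1-q^{-j}).
$$

Since $j$ is arbitrary, $V_y\ge\lambda$ for every $y$.

Finally, (7) and (4) yield

$$
\lambda=U(e_1\,v\,e_1^\omega)_o\ge\sum_yP_{e_1}(o,y)V_y>\lambda,
$$

a contradiction. $\square$

**Theorem 3.** For every fixed $q\ge2$, Problem 2 is undecidable. This holds even for strongly connected deterministic FSAs with two labels, no unobservable events, and $\rho=q$. In particular, $q^*$ is not computable.

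*Proof.* The FSA $\mathcal S_{g,h}$ is computable from $(g,h)$. By Proposition 1, Theorem 1 and Proposition 2, it admits a suitable $q$-ary sensor if and only if $(g,h)$ has no solution. $\square$

**Remark 2.** For $q=1$ and no unobservable events, Problem 2 is the verification problem solved in polynomial time in [3]. One additional bit per transition therefore separates polynomial time from undecidability.

### 4.3 Synthesizing supervisors

**Theorem 4.** Problem 1 is undecidable, even for strongly connected deterministic FSAs with two labels, two controllable events and no unobservable events. It remains undecidable if the supervisor must have finite memory.

*Proof.* Take $q=2$. From $\mathcal S_{g,h}$ build an FSA $\mathcal S'$ by adding a copy $\bar x$ of each state $x$. Replace each transition $x\xrightarrow{t}y$ by an uncontrollable transition $x\xrightarrow{t}\bar y$. For each $y$, add controllable transitions

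$$
\bar y\xrightarrow{c_0}y,\qquad\bar y\xrightarrow{c_1}y,
$$

with $\ell(c_0)=a$ and $\ell(c_1)=b$. This FSA has the stated properties. Deleting the controllable steps and the bars turns a run of $\mathcal S'$ into a run of $\mathcal S_{g,h}$.

Suppose that $(g,h)$ has no solution, and let $f$ and $K$ be given by Proposition 1. At a barred state, enable only $c_{f(r)}$, where $r$ is the corresponding run of $\mathcal S_{g,h}$. This supervisor is live and has finite memory. Its closed-loop labels interleave the original labels with the sensor symbols. The states at times $2i-1$ and $2i$ are therefore known by time $2(i+K)$, and the closed loop is $(0,2K+1)$-detectable.

Conversely, suppose that a live supervisor has a $(k,K)$-detectable closed loop. Lift each run of $\mathcal S_{g,h}$ to the closed loop step by step. The original transitions are uncontrollable and hence enabled. After each of them, take the enabled event $c_j$ with the least $j$, which exists by liveness, and let the sensor emit $j$.

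Two runs of length $N$ with equal labels and sensor symbols lift to closed-loop runs of length $2N$ with equal labels. If $i\in[k,N-K]$, then $2i\in[k,2N-K]$, so the original runs agree at time $i$. Thus this binary sensor makes $\mathcal S_{g,h}$ $(k,K)$-detectable. By Theorem 1 and Proposition 2, $(g,h)$ has no solution. $\square$

**Corollary 3.** There is no computable function $\Phi$ such that every positive $n$-state instance of Problem 1 can be solved with delay $\Phi(n)$. The same holds for Problem 2 with any fixed $q\ge2$.

*Proof.* Suppose that $\Phi$ exists, and let $\mathcal S_{g,h}$ have $n$ states. For Problem 2 put $K=\Phi(n)$. For Problem 1 put $q=2$ and $K=\Phi(2n)$. The preceding proofs then show that $(g,h)$ has no solution if and only if $\mathcal S_{g,h}$ has a $(q,K)$-weight. By (W1), there are finitely many candidate weights, each subject to finitely many conditions. Testing them would decide the infinite Post correspondence problem. $\square$

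**Remark 3.** Every live supervisor of $\mathcal S'$ preserves all of its state sequences. Hence Theorem 4 also holds if supervisors are required to preserve the state behavior of the plant completely.

## 5 Decidable cases

Theorem 4 uses two features: the delay is unspecified, and the supervisor knows more than the estimator. We now remove them in turn. We use the standard facts that safety, reachability and Büchi games on finite graphs are solvable in polynomial time and admit positional winning strategies [21]. In the games below, the supervisor loses if it has no legal move.

**Theorem 5.** Let $\mathcal S$ have no unobservable events.

1. Given $k$ and $K$, it is decidable whether a live supervisor enforces $(k,K)$-detectability. If one does, then one with finite memory does.
2. It is decidable in exponential time whether a live label-based supervisor enforces delayed strong detectability. If one does, then one enforces $(2^n,2^{2n^2+n+1})$-detectability.

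*Proof.* (1) The *window* of a run of length $i$ is the sequence of its last $\min(i,K)+1$ states. Consider a game whose positions consist of a set $W$ of windows and a step counter capped at $k+K$. Initially $W$ consists of the initial states.

For each window in $W$, the supervisor chooses a decision enabling some transition from its last state. The opponent chooses a label that extends at least one window. Then $W$ is replaced by the windows of all enabled extensions with that label. A position is unsafe if the counter equals $k+K$ and two windows begin with different states.

A positional winning strategy gives a finite-memory supervisor. It tracks the position from the labels and uses the decision assigned to the window of the actual run. By induction, $W$ is exactly the set of windows of closed-loop runs with the observed labels. The closed loop is therefore live and $(k,K)$-detectable.

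Conversely, suppose that a suitable supervisor exists. Keep one representative closed-loop run, with the labels played so far, for each window in $W$. Play the supervisor's decision on that run. Every new window has a representative extending an old one. This strategy always has a legal move and never reaches an unsafe position.

(2) A decision is *legal* at $Z\subseteq X$ if it enables a transition from each state of $Z$. Call $Z$ *good* if, with initial set $Z$, some live label-based supervisor enforces $(0,K)$-detectability for some $K$. We decide goodness by applying the breakpoint construction [22] to the concurrent composition of [3].

Write $\operatorname{off}(Z)$ for the set of pairs of distinct states of $Z$. Positions are triples $(Z,E,F)$ with $E,F\subseteq X^2$, so there are at most $M=2^{2n^2+n}$ of them. Play starts at $(Z,\operatorname{off}(Z),\emptyset)$. The supervisor chooses a legal decision, and the opponent chooses a label enabled from $Z$. Let $\operatorname{post}$ denote successors under enabled transitions with this label, taken in both coordinates for pairs. The next position is

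$$
Z'=\operatorname{post}(Z),\qquad E'=\operatorname{post}(E)\cup\operatorname{off}(Z'),\qquad
F'=\begin{cases}\operatorname{post}(E)&\text{if }F=\emptyset,\\ \operatorname{post}(F)&\text{otherwise.}\end{cases}
$$

The supervisor wins if $F$ is empty infinitely often.

At each time, $E$ consists of the end pairs of runs that carry the played labels and have differed in state at some time. Suppose that $F$ is empty at time $i$. From time $i+1$ up to and including the next time it is empty, $F$ consists of the end pairs of such runs that differed at some time at most $i$.

Thus a supervisor witnessing goodness wins. Conversely, under a positional winning strategy, consecutive times with $F=\emptyset$ are at most $M$ apart. Otherwise the opponent could repeat a cycle that avoids them. Every disagreement is then resolved within $2M$ steps, so the strategy enforces $(0,2M)$-detectability.

If a live label-based supervisor enforces $(k,K)$-detectability, then every current-state estimate at time $k$ is good. So the supervisor wins the game on subsets of $X$ in which it must reach a good set from $X_0$ by legal decisions. Conversely, if it wins that game, it can reach a good set within $2^n$ steps and then switch to the strategy above. This enforces $(2^n,2M)$-detectability. Both games have size exponential in the size of $\mathcal S$. $\square$

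**Corollary 4.** For FSAs without unobservable events, Problem 1 is $\Sigma^0_1$-complete.

*Proof.* For membership, enumerate the pairs $(k,K)$ and apply Theorem 5(1). Hardness follows from the reduction in Theorem 4 and [20]. $\square$

## 6 Concluding remarks

The delay needed to enforce delayed strong detectability depends sharply on what the supervisor may use. For $n$-state FSAs without unobservable events, the bounds are as follows.

| Decisions | Delay that suffices whenever some delay does |
|---|---|
| Permanent | $n^2$, by [3] |
| Live, based on the labels | $2^{O(n^2)}$, by Theorem 5 |
| Live, based on the run | No computable bound, by Corollary 3 |

In the last case a supervisor can use its decisions to communicate, and synthesis contains a zero-error coding problem. The optimal alphabet size for that problem is uncomputable, while one spare symbol gives polynomial delay and polynomial running time. We have not determined the exact complexity of the two problems in Theorem 5, nor treated them with unobservable events.

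## Discussion on right-closing codes

The construction also gives an undecidable problem about one-dimensional shifts of finite type. We use the terminology of [23]. The *edge shift* of a graph is its set of bi-infinite paths. A *sliding block code* computes each output symbol from a bounded window by a fixed rule. It is *right-closing* if any two paths that agree on a left-infinite ray and have the same image are equal.

**Theorem 6.** Fix $q\ge2$. Given a strongly connected finite graph with a two-letter edge labeling $\ell$, it is undecidable whether there is a sliding block code $\psi$ from its edge shift to $[0,q-1]^{\mathbb Z}$ such that $(\ell,\psi)$ is right-closing.

*Proof.* Use the graph of $\mathcal S_{g,h}$. Suppose that $(g,h)$ has no solution. The local rule defining the digits $\theta_i$ in Proposition 1 applies to bi-infinite paths and defines a sliding block code $\psi$. Two paths that agree on a left-infinite ray and have equal labels have the same phrases. If their digits agree, the paths coincide by induction on the phrases.

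Conversely, suppose that $\psi$ exists. Shifting its output does not affect equality of images, so we may assume that $\psi$ reads only present and past edges. By compactness there is $K$ such that two paths with equal edges up to time $0$ and equal images up to time $K+1$ have the same edge at time $1$. Indeed, a limit of counterexamples for growing $K$ would contradict the right-closing property.

Prefixing a fixed left-infinite path ending in $o$ to every run turns $\psi$ into a sensor. The proof of Theorem 1 uses detectability only to separate two runs that share a prefix, differ at the next step, and continue for $K$ more steps. The property just obtained separates such runs. Hence a $(q,K)$-weight exists, and $(g,h)$ has no solution by Proposition 2. $\square$
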